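# Worst-Case Limits of the Plefka Expansion for Maximizing Activity in Ising Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynn and Lee (2018) maximize the activity of an Ising network by optimizing a truncation of the Plefka expansion, whose first two orders are the mean field and TAP approximations. Here, we ask how much a higher order can help in the worst case. We consider networks with non-negative biases, interactions in $[0,1/3]$, and total interaction at most $1-\delta$ per node. In the continuous setting with an $\ell_1$ budget, the worst-case approximation ratio of mean field is $\Theta(\delta)$. That of TAP is $\Theta(\delta^{1/2})$ without an initial bias and $\Theta(\delta^{5/8})$ with one, and no fixed order improves either exponent. In the discrete setting, the greedy algorithm has worst-case ratio $\Theta(\delta)$ at every fixed order, a guarantee already met by an arbitrary choice of nodes. The constants may depend on the order. Our main construction is a chain of cliques that appears to carry influence at the chosen order, but in fact blocks it.

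## Introduction

Ising models describe collective activity in populations of neurons and of people, and they provide a natural setting in which to ask how limited external influence should be spent. Lynn and Lee (2018) attack this problem with projected gradient ascent (PGA) and a greedy algorithm (GI). For non-negative interactions and biases, they show that PGA is optimal given a conjecture of Sylvester (1983), and that GI achieves a ratio of $1-1/e$.

These guarantees concern the exact activity, whereas the implemented algorithms optimize an estimate from the Plefka expansion. In the continuous experiments, TAP performs far better than mean field (MF) near the critical point. Since the expansion can be continued to any order $\alpha$, one might hope that a few more terms would restore a constant ratio.

We show that they do not. Suppose that the biases are non-negative, the interactions lie in $[0,1/3]$, and the interactions at each node sum to at most $1-\delta$. As $\delta\to0$, the worst-case ratios are as follows (Theorems 7, 9 and 10).

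| Setting | MF | TAP | Any fixed order $\alpha$ |
|---|---|---|---|
| $\ell_1$ budget, zero initial bias | $\Theta(\delta)$ | $\Theta(\delta^{1/2})$ | $O_\alpha(\delta^{1/2})$ |
| $\ell_1$ budget, non-negative initial bias | $\Theta(\delta)$ | $\Theta(\delta^{5/8})$ | $O_\alpha(\delta^{5/8})$ |
| Discrete budget | $\Theta(\delta)$ | $\Theta(\delta)$ | $\Theta_\alpha(\delta)$ |

The second order improves the exponent in the continuous setting, and no later order improves it further. In the discrete setting, even the second order leaves the exponent unchanged. The self-consistency equations have unique solutions in all of these examples, so the failures do not come from a poor choice of solution. The guarantees for TAP hold at every stationary point and do not use Sylvester's conjecture.

### Related Work

Influence maximization was posed as a discrete optimization problem by Kempe, Kleinberg, and Tardos (2003), and its Ising version was introduced by Lynn and Lee (2016). Chen and Mossel (2024) located a computational threshold for bounded degrees, constant budgets and interactions of either sign. Our bounds concern a family of algorithms rather than computational hardness, since ferromagnetic activities can be estimated in randomized polynomial time (Jerrum and Sinclair 1993).

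General error bounds for MF, such as those of Jain, Koehler, and Mossel (2018), control the free energy additively and do not yield a ratio for our problem. Ricci-Tersenghi (2012) observed numerically that extra Plefka terms do not always improve estimates of correlations. We know of no earlier worst-case ratios for optimization under TAP or higher orders.

We use two classical ideas. A critical clique of $N$ nodes has response of order $\sqrt N$ (Ellis and Newman 1978), and only irreducible diagrams enter the expansion (Vasil'ev and Radzhabov 1974; Georges and Yedidia 1991). We prove the forms that we need.

## Ising Influence Maximization

An Ising system is a distribution on $\{\pm1\}^n$ proportional to $\exp(U(\sigma)+b\cdot\sigma)$, where $U(\sigma)=\frac12\sum_{i\ne j}J_{ij}\sigma_i\sigma_j$. We write $s_i=\langle\sigma_i\rangle$, and $M(b)=\sum_is_i$ is the total activity.

We call $J$ a **$\delta$-network** if it is symmetric with zero diagonal, $0\le J_{ij}\le1/3$, and all row sums are at most $1-\delta$. Inequalities between vectors or matrices are entrywise. Implicit constants are absolute unless they carry a subscript.

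### Problem Statement

**Problem 1.** Given a $\delta$-network, an initial bias $b^0\ge0$ and a budget $H>0$, maximize $M(b^0+h)$ over $h\ge0$ with $|h|_p\le H$.

For $p=0$, one activates a set $V$ of $H$ nodes by sending their biases to infinity, and we denote the resulting activity by $\mathcal M(V)$. The **ratio** of a feasible choice is its true activity divided by the optimum.

### Bounds on the True Activity

We use three standard inequalities for $J,b\ge0$.

- Each $s_i$ is non-negative and non-decreasing in $J$ and $b$ (Griffiths 1967).
- All third cumulants of the spins are non-positive (Griffiths, Hurst, and Sherman 1970). By this GHS inequality, covariances are non-increasing in $b$, and $M(b+h)\le M(b)+M(h)$ for $h\ge0$.
- For a set $C$ of nodes and $i\in C$,
$$s_i\le\sum_{j\in C}\langle\sigma_i\sigma_j\rangle_{C}\Big(b_j+\sum_{k\notin C}J_{jk}s_k\Big),\tag{1}$$
where $\langle\cdot\rangle_C$ refers to $C$ in isolation with zero bias. This is the Simon–Lieb inequality (Simon 1980; Lieb 1980), in the edge form of Duminil-Copin and Tassion (2016), with the bias represented by a ghost node.

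The upper bound in part (a) below is the classical mean field bound (Thompson 1971). Part (c) is in the spirit of the skeleton inequalities of Brydges, Fröhlich, and Sokal (1983).

**Lemma 2.** In a $\delta$-network with $b\ge0$, let $y=b+Js$ and $q_i=\sum_jJ_{ij}^2$. Then

(a) $\tanh b_i\le s_i\le\tanh y_i$;

(b) $s_i\le(1-q_i/15)\,y_i$;

(c) $s_i\ge y_i\,(1-y_i^2/3-q_i/\delta)$.

Consequently,
$$\sum_is_i\le\frac1\delta\sum_i\tanh b_i,\qquad\sum_is_i^3\le3|b|_1,\qquad\sum_iq_is_i\le15|b|_1.\tag{2}$$

*Proof.* We have $s_i=\langle\tanh Y\rangle$, where $Y=b_i+\sum_jJ_{ij}\sigma_j$. In the random-cluster coupling (Edwards and Sokal 1988), the cluster of the ghost is active and the other clusters receive independent fair signs. Given the clusters, therefore, $Y=u+\omega$, where $u\ge0$ is fixed, $\omega$ is symmetric, $|\omega|\le1$, and $u^2+\mathbb E\omega^2\ge q_i$. The average of $u$ is $y_i$.

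The conditional mean of $\tanh Y$ is
$$\frac12\,\mathbb E\int_{\omega-u}^{\omega+u}(1-\tanh^2t)\,dt\le\tanh u.$$
Jensen's inequality gives the upper bound in (a), and monotonicity in $J$ gives the lower bound.

If $u\le1$, we use $\tanh^2t\ge t^2/5$ on $[-2,2]$ to bound the conditional mean by $u-(u\,\mathbb E\omega^2+u^3/3)/5\le(1-q_i/15)u$. If $u>1$, the last bound follows from $\tanh u\le0.8u$. This proves (b).

The function $\tanh t-t+t^3/3$ is odd and increasing, so its mean at $u+\omega$ is non-negative. Hence $s_i\ge y_i-\langle Y^3\rangle/3$. By GHS, $\langle Y^3\rangle\le y_i^3+3y_i\operatorname{Var}Y$. Part (a) gives $s\le(I-J)^{-1}b$, so the covariance matrix is at most $(I-J)^{-1}$ at $b=0$, and therefore at every $b\ge0$. Thus
$$\operatorname{Var}Y\le\sum_{k\ge2}(J^k)_{ii}\le q_i\sum_{k\ge2}(1-\delta)^{k-2}=q_i/\delta,$$
which proves (c).

Finally, (2) follows by summing the inequalities $s_i\le\tanh b_i+(Js)_i$, $\ s_i+s_i^3/3\le y_i$ and $(1+q_i/15)s_i\le y_i$. $\square$

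A **clique** is a set of nodes with equal pairwise interactions. Its **internal weight** is the total interaction of one member with the others.

**Lemma 3.** In a $\delta$-network with $b\ge0$, let $C$ be a clique with $N$ nodes and internal weight $1-\gamma$.

(a) We have $\sum_{i\in C}s_i\le4\sqrt N\sum_{j\in C}\big(b_j+\sum_{k\notin C}J_{jk}s_k\big)$.

(b) Suppose that $\gamma\le1/2$, $N\ge1+4/\gamma^2$ and $0\le\eta\le\gamma^{3/2}/2$. If $b_i\ge\eta$ on $C$, then $s_i\ge\eta/(2\gamma)$ on $C$.

*Proof.* Consider $C$ in isolation with uniform bias $\eta$, and let $X=\sum_{i\in C}\sigma_i$. By (2), each node has activity at most $(3\eta)^{1/3}$. Integrating in $\eta$ gives
$$\ln\langle\cosh\eta X\rangle_C\le\tfrac34\,3^{1/3}N\eta^{4/3}.$$
At $\eta=N^{-3/4}$ the right side is below $\ln3$, so $\langle X^2\rangle_C\le4N^{3/2}$. Symmetry and (1) give (a).

For (b), monotonicity again reduces us to the isolated clique. There $y_i\le\eta/\gamma$ and $q_i\le\gamma^2/4$. Lemma 2(c) yields $s_i\ge(1-\gamma/3)(\eta+(1-\gamma)s_i)$, which implies the claim. $\square$

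## The Plefka Expansion

For $m\in(-1,1)^n$, let $\Gamma(m)$ be the minimum of $\mathbb E_\nu[\ln\nu-U]$ over distributions $\nu$ with mean $m$. The true activities solve $\nabla\Gamma(m)=b$. The approximation of order $\alpha\ge1$ replaces $\Gamma$ by its Taylor polynomial $\Gamma_\alpha$ of degree $\alpha$ in $J$ (Plefka 1982). This gives the self-consistency equations
$$\operatorname{artanh}m_i+R_i(m)=b_i+(Jm)_i,\qquad R=\nabla(\Gamma_\alpha-\Gamma_1),\tag{3}$$
and the estimate $M^{(\alpha)}(b)=\sum_im_i$. For MF we have $R=0$, and for TAP we have $R_i=m_i\sum_jJ_{ij}^2(1-m_j^2)$.

By an **output of PGA** we mean any of its fixed points, that is, a feasible $h$ that maximizes $h'\mapsto h'\cdot\nabla M^{(\alpha)}(b^0+h)$ over the feasible set. These include all local and global maxima of the estimate.

GI repeatedly activates the node that most increases the estimate. An activated node $v$ contributes $1$ and is deleted, with $J_{iv}$ added to the bias of each remaining node $i$.

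### Networks on Which Higher Orders Agree with Mean Field

In a $\delta$-network the MF map is a contraction, so its fixed point is unique, and it is non-negative when $b\ge0$. Define
$$g(t)=\operatorname{artanh}t-(1-\delta)t.$$
Then $g'\ge\delta$. Also, $g(t)\ge t^3/3$ on $[0,1)$ and $g(t)\le\delta t+t^3$ on $[0,1/2]$. The MF solutions $m,m'$ at any biases $b,b'$ satisfy
$$|g(m_i)-g(m_i')|+(1-\delta)|m_i-m_i'|\le|b_i-b_i'|+(J|m-m'|)_i.$$
Summing over $i$ gives
$$\delta\,|m-m'|_1\le\sum_i|g(m_i)-g(m_i')|\le|b-b'|_1.\tag{4}$$

Let $\epsilon_i=\max_jJ_{ij}$. The next lemma is proved in Appendix A.

**Lemma 4.** For each $\alpha$ there is a constant $c_\alpha\ge0$, with $c_1=0$, such that the following holds in every $\delta$-network. The map $R$ is polynomial, $R(0)=0$, and $|\partial_jR_i|\le K_{ij}$ on $[-1,1]^n$ for a symmetric matrix $K$ with $K\mathbf 1\le c_\alpha\epsilon$.

We call a network **tame** at order $\alpha$ if $c_\alpha(I-J)^{-1}\epsilon\le\frac1{100}\mathbf 1$. Tameness is preserved by deleting nodes and by taking disjoint unions. Since (3) decouples over connected components, we may treat these separately.

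**Lemma 5.** In a tame $\delta$-network, the following hold for every $b$.

(a) Equation (3) has a unique solution $m$, which is smooth in $b$.

(b) This $m$ is the MF solution at a bias $b'$ with $|b'-b|_1\le|b|_1/99$.

(c) Let $D=\operatorname{diag}(1/(1-m_i^2))$ and $\bar x=(D-J)^{-1}\mathbf 1$. Then $|\nabla M^{(\alpha)}(b)-\bar x|_\infty\le|\bar x|_\infty/99$.

*Proof.* Put $G=(I-J)^{-1}$, so that $GK\mathbf 1\le\mathbf 1/100$. The spectral radius of $GK$ is below one, so $I-J-K$ is positive definite. For $v\ne0$,
$$v^T(D-J+\nabla R)v\ge|v|^T(I-J-K)|v|>0.$$
Thus $\Gamma_\alpha(m)-b\cdot m$ is strictly convex. Its minimum is interior because $\operatorname{artanh}$ diverges at $\pm1$. This and the implicit function theorem prove (a).

From (3) and $|R(m)|\le K|m|$ we get $|m|\le G(|b|+K|m|)$. Multiplying by $\mathbf 1^TK$ gives
$$\mathbf 1^TK|m|\le\big(|b|_1+\mathbf 1^TK|m|\big)/100.$$
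This proves (b) with $b'=b-R(m)$.

The gradient $x$ satisfies $x=\bar x-(D-J)^{-1}(\nabla R)x$. Since $0\le(D-J)^{-1}\le G$, we have $|x-\bar x|_\infty\le|x|_\infty/100$, which gives (c). $\square$

### A Wire That Blocks Influence

Fix $\alpha$ and an integer $a\ge4$ with $1200\,c_\alpha(2/3)^a\le1$. For $\delta$ sufficiently small in terms of $\alpha$, set
$$z=\big\lfloor\tfrac1{30}\log_2(1/\delta)\big\rfloor>a,\qquad S=\lceil2^z/\delta\rceil,\qquad W=\lceil\delta^{-2}\rceil.$$
To *join* two sets with weight $w$ is to divide a total interaction $w$ equally among all pairs between them.

A **wire** consists of cliques at levels $k=a,\dots,z$. The clique at level $k$ has $16^k$ nodes, and for $k<z$ it is joined to the next with weight $2^k$. We build two networks, each from $W$ wires.

- In the **reservoir network**, the last clique of every wire is joined with weight $2^z$ to one common clique of $WS$ nodes, the reservoir.
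- In the **hub network**, the last clique of every wire is joined with weight $2^z$ to its own clique of $S$ nodes, its sink. One further node, the hub, is joined to the first clique of every wire with weight $(1-\delta)/W$.

The reservoir, or the set of sinks, forms level $z+1$. We choose the internal weights so that every row sum equals $1-\delta$.

A node at level $k\le z$ has total weight $8^{-k}$ toward level $k+1$ and, if $k>a$, total weight $8^{-k}/2$ toward level $k-1$. A node at level $z+1$ has total weight at most $\delta$ toward level $z$.

**Lemma 6.** Both networks are tame $\delta$-networks. In the reservoir network, and in the hub network with the hub deleted, every bias $b\ge0$ supported on level $a$ satisfies $M(b)=O_\alpha(|b|_1)$.

*Proof.* A node in one of our cliques of size $N$ has $\epsilon_i\le1/(N-1)$, and the hub has $\epsilon_i\le1/(W16^a)$. Let $f=12(2/3)^k$ on level $k$, with the hub given the value of level $a$. We have
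$$((I-J)f)_i=\delta f_i+\sum_jJ_{ij}(f_i-f_j).$$
On level $k\le z$ this is at least $8^{-k}f_i(\frac13-\frac14)=12^{-k}$. On level $z+1$ it is at least $\delta f_i/2=4\delta(2/3)^z$. At the hub it equals $\delta f_i$. In each case it is at least $\epsilon_i$. Hence $(I-J)^{-1}\epsilon\le f\le12(2/3)^a\mathbf 1$, which proves tameness.

For the second claim, let $\Sigma_k$ be the true activity of level $k$. Define
$$\phi_{a-1}=|b|_1,\qquad\phi_k=8^{-k}\Sigma_k\quad(a\le k\le z),\qquad\phi_{z+1}=\delta\Sigma_{z+1}.$$
Summing $s_i\le(Js)_i$ over level $z+1$ gives $\phi_{z+1}\le\phi_z$. Summing Lemma 3(a) over the cliques of level $k\le z$ gives
$$\phi_k\le2^{2-k}(\phi_{k-1}+\phi_{k+1}).$$
By downward induction, $\phi_k\le2^{3-k}\phi_{k-1}\le\phi_{k-1}$. Thus $\phi_k\le|b|_1\prod_{j=a}^k2^{3-j}$, which decays faster than any exponential in $k$. Since $1/\delta\le2^{30(z+1)}$,
$$M(b)\le\sum_{k=a}^z8^k\phi_k+\phi_z/\delta=O_\alpha(|b|_1).\qquad\square$$

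## The Continuous Setting

We first construct examples that mislead PGA at any given order. We then show that TAP attains the resulting exponents for $p=1$.

### Limits at Every Order

**Theorem 7.** Let $p=1$, fix $\alpha\ge1$, and let $\delta$ be sufficiently small in terms of $\alpha$.

(a) For every $H>0$, there is a tame $\delta$-network with $b^0=0$ on which every output of PGA at order $\alpha$ has ratio $O_\alpha(\delta^{1/2})$. For $\alpha=1$ the ratio is $O(\delta)$.

(b) There are a tame $\delta$-network, a bias $b^0\ge0$ and a budget $H$ for which every output has ratio $O_\alpha(\delta^{5/8})$.

*Proof.* For $2\le T\le1/\delta$, a *decoy of scale $T$* is an isolated clique with internal weight $1-1/T$, no initial bias, and $N=\lceil100c_\alpha T\rceil+4$ nodes. It is tame. By Lemma 5(c), its estimated gradient at zero bias is at least $98T/99$ at every node.

Suppose that the network contains sufficiently many decoys. Under any feasible $h$, one of them receives so little influence that its estimated gradient exceeds $0.9T$. If the estimated gradient outside the decoys never exceeds $0.9T$, then every output spends its whole budget on decoys. By Lemma 3(a), this adds at most $4\sqrt NH$ to the true activity.

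(a) Take decoys of scale $T=1/\delta$, together with a target clique of internal weight $1-2\delta$. Make the target large enough that it is tame and that Lemma 3(b) applies when $H$ is spread evenly over it. The optimum is then at least $H/(4\delta)$. By Lemma 5(c), the estimated gradient on the target is at most $0.51/\delta$. The ratio is therefore at most $16\delta\sqrt N$, and $N=4$ when $\alpha=1$.

(b) We use the wires to make the reservoir appear too active to be worth influencing. In the reservoir network, spread an initial bias of total size $B$ evenly over level $a$, where
$$B=WS\,\delta^{9/8},\qquad H=WS\,\delta^{3/2}/2.$$
By Lemma 6, the true activity produced by this bias is $O_\alpha(B)$. By Lemma 3(b), spreading $H$ over the reservoir yields at least $H/(4\delta)$.

*Step 1: under MF, the bias reaches the reservoir.* The MF solution $m^0$ at $b^0$ takes a single value $m^0_k$ on each level $k$. At each node,
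$$g(m_i^0)=b_i^0+\sum_jJ_{ij}(m_j^0-m_i^0).$$
Summing over all nodes gives $\sum_ig(m_i^0)=B$. Summing over the levels above $k$ gives $W2^k(m^0_k-m^0_{k+1})\le B$.

Put $\kappa=B/W$, so that $\delta^{1/8}\le\kappa\le2^{z+1}\delta^{1/8}$. Since $g(m^0_{z+1})\le\delta^{9/8}$, we have $m^0_{z+1}\le2\delta^{3/8}\le\kappa$. Hence $m^0_k\le2\kappa$ for all $k$. The sum of $g(m_i^0)$ over one wire is therefore
$$O(16^z\kappa^3)=O(2^{6z}\delta^{1/4})\,\kappa=O(\delta^{1/20})\,\kappa.$$
The remainder of $B$ lies in the reservoir, so $g(m^0_{z+1})\ge0.9\,\delta^{9/8}$.

*Step 2: this persists at order $\alpha$.* Let $m$ solve (3) on the reservoir network at $b^0+h$, for any feasible $h$. By Lemma 5(b) and (4),
$$\sum_i|g(m_i)-g(m_i^0)|\le H+(B+H)/99\le B/50.$$
So at least $19/20$ of the reservoir nodes have $g(m_i)\ge\delta^{9/8}/2$, and hence $m_i^2\ge\tau:=\delta^{3/4}/4$. Call these nodes *saturated*.

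*Step 3: the estimated gradient is small.* The vector in Lemma 5(c) satisfies
$$\bar x_i=(1-m_i^2)\big(1+(J\bar x)_i\big),\qquad0\le\bar x_i\le1/\delta.$$
Let $X$ be its maximum on the reservoir. At a reservoir node, $(J\bar x)_i$ is at most $1$ plus the average of $\bar x$ over the other reservoir nodes. Thus saturated nodes have $\bar x_i\le2+(1-\tau)X$. At least half of the nodes in each such average are saturated, so $X\le4+(1-\tau/2)X$. This gives $X\le32\delta^{-3/4}$.

Now let $f=X+2\cdot8^z(z+1-k)$ on level $k$. On the wires, $(I-J)f\ge\mathbf 1\ge(I-J)\bar x$, and on the reservoir, $f\ge\bar x$. By the maximum principle, $\bar x_i\le f_i\le33\delta^{-3/4}$ everywhere. The estimated gradient is therefore at most $34\delta^{-3/4}$.

Finally, add decoys of scale $T=40\delta^{-3/4}$. Every output spends its budget on them, and its true activity is $O_\alpha(B+\sqrt T\,H)=O_\alpha(\delta^{-3/8}H)$. Dividing by $H/(4\delta)$ proves (b). $\square$

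The construction in (a) also gives an explicit dependence on the order, for every finite $p\ge1$. Here we do not claim that (3) has a unique solution. We use the branch through $m=0$ at zero bias.

**Theorem 8.** For every $\alpha\ge1$, $0<\delta<1$ and $1\le p<\infty$, there is a $\delta$-network with $b^0=0$ on which this branch is well defined near zero bias and the following holds. For all sufficiently small $H$, every output of PGA at order $\alpha$ has ratio $O\big((\alpha\delta)^{1/(2p)}\big)$.

On this branch, a constant ratio therefore requires order $\alpha=\Omega(1/\delta)$. The proof is in Appendix B.

### Matching Guarantees

**Theorem 9.** Let $p=1$. In every $\delta$-network the TAP equations have a unique solution. For all $b^0\ge0$ and $H>0$, every output of PGA under TAP has ratio $\Omega(\delta^{5/8})$. If $b^0=0$, the ratio is $\Omega(\delta^{1/2})$. Under MF, the ratio is at least $\delta$.

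*Proof.* We begin with MF. Its solution is the limit of the iteration $m\leftarrow\tanh(b+Jm)$ from zero, and each iterate is concave in $b\ge0$. Outputs are therefore global maxima of $M^{(1)}$, as in Lynn and Lee (2016). Lemma 2(a) and the subadditivity of $\tanh$ give
$$M(b)\le M^{(1)}(b)\le\delta^{-1}\sum_i\tanh b_i\le M(b)/\delta,$$
which proves the MF claim.

For TAP, we compare both the output and the optimum with the largest entry of the estimated gradient.

*Step 1: the TAP Hessian.* Put $A_i=m_i^2/(1-m_i^2)$. Then $\nabla^2\Gamma_2=I-J+P-Q$, where $P$ is diagonal and
$$P_i=A_i+\sum_jJ_{ij}^2(1-m_j^2),\qquad Q_{ij}=2J_{ij}^2m_im_j.$$
Since $q_i\le1$, the matrix $P-Q$ is a non-negative diagonal matrix plus the sum over pairs $i<j$ of the blocks
$$J_{ij}^2\begin{pmatrix}A_i+1-m_j^2&-2m_im_j\\-2m_im_j&1-m_i^2+A_j\end{pmatrix}.$$
By Cauchy–Schwarz, the two diagonal entries inside the parentheses have product at least $(|m_i|+|m_j|)^2\ge4m_i^2m_j^2$. So $P-Q$ is positive semidefinite, $\Gamma_2$ is strictly convex, and (3) has a unique solution. For $b\ge0$ it is non-negative, because replacing $m$ by $|m|$ does not increase $\Gamma_2(m)-b\cdot m$.

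Let $h$ be an output, $b=b^0+h$, and $m$ the TAP solution at $b$. Since $m_i\le\operatorname{artanh}m_i\le\sqrt{A_i}$, equation (3) gives $b_i+(Jm)_i\le2\sqrt{A_i}$. Multiplying (3) by $m_i$ gives $m_i(Jm)_i\le P_i$. Using $q_i\le P_i-A_i+(Jm)_i^2$ and $J_{ij}\le1/3$, we obtain
$$m_i^2\le P_i,\qquad b_i\le2\sqrt{P_i},\qquad q_i\le4P_i,\qquad(Q\mathbf 1)_i\le\tfrac23\min(P_i,1).\tag{5}$$

The Hessian is positive definite with non-positive off-diagonal entries, so its inverse is non-negative. The gradient $x=(\nabla^2\Gamma_2)^{-1}\mathbf 1$ is therefore positive. Let $T=\max_ix_i$. By (5),
$$(I-J+P)x\le\mathbf 1+\tfrac23TP\mathbf 1,\qquad1\le(1+P_i)x_i\le1+2T.\tag{6}$$
Because $h$ is an output, $|h|_1=H$ and $x_i=T$ wherever $h_i>0$. At such nodes (6) gives $P_i\le3/T$. Hence
$$h_i\le2\sqrt{3/T}\quad\text{for all }i.\tag{7}$$

Let $B=\sum_i\min(b_i,1)$, so that $M(b)\ge3B/4$. If $T<1/16$, then (6) gives $16<1+P_i\le1+\cosh^2(b_i+1)$ at every node. In that case $B=n$ and the ratio is at least $3/4$. We may therefore assume $T\ge1/16$, and then (7) gives $H\le14B$.

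*Step 2: the output has $M(b)=\Omega(H\sqrt T)$.* For $T\le121$ this follows from $H\le14B$. Otherwise, set
$$\mu=11/\sqrt T<1,\qquad L=(1+\mu)I-J+P,\qquad v=L^{-1}h.$$
We have $L^{-1}\ge0$, and (3) gives $Lm\ge b\ge h$. Thus $0\le v\le m$.

Let $\Pi=\sum_iP_iv_i$. Summing $Lv=h$ gives $H\ge\mu|v|_1+\Pi$. By (6),
$$TH=x\cdot h=v\cdot Lx\le(1+\mu T)|v|_1+\tfrac23T\Pi.$$
Together these imply
$$\Pi\le\frac{3|v|_1}{T},\qquad|v|_1\ge\frac{TH}{3+\mu T}\ge\frac{H\sqrt T}{12}.\tag{8}$$

We now show that the true system realizes at least half of $|v|_1$. Let $\lambda=1/(1+\mu)$, and let $s$ be the true activities for interactions $\lambda J$ and bias $\lambda h$. By (7), $y=\lambda(h+Js)\le\mathbf 1$. Lemma 2(c), with $1-\lambda$ in place of $\delta$, then gives $s_i\ge\psi_i(y_i)$, where
$$\psi_i(t)=(t-t^3/3)\,(1-2q_i/\mu)_+.$$
This function is non-decreasing and $1$-Lipschitz on $[0,1]$. By (5) and $v\le m$,
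$$v_i-\psi_i(v_i)\le v_i^3/3+2q_iv_i/\mu\le9P_iv_i/\mu.$$

Put $w=(v-s)_+$. Since $v\le\lambda(h+Jv)$, we have $v-y\le\lambda Jw$. Therefore
$$w_i\le9P_iv_i/\mu+\lambda(Jw)_i.$$
Summing, and using $1-\lambda\ge\mu/2$ and (8), we find $|w|_1\le18\Pi/\mu^2\le\frac{54}{121}|v|_1$. By monotonicity,
$$M(b)\ge|s|_1\ge|v|_1/2\ge H\sqrt T/24.$$

*Step 3: every feasible $h^*$ has $M(h^*)=O(TB^{2/3}H^{1/3})$.* Now let $s$ denote the true activities of the original network at bias $h^*$ alone. We have $(I-J)s\le h^*$, and (6) gives $A_ix_i=m_i^2(1+A_i)x_i\le(1+2T)m_i^2$. Hence
$$M(h^*)=s\cdot(I-J+P-Q)x\le TH+T\sum_iq_is_i+(1+2T)\sum_im_i^2s_i.$$
By (3), $m_i+m_i^3/3\le\frac43\min(b_i,1)+(Jm)_i$, so $\sum_im_i^3\le4B$. Hölder's inequality and (2) give
$$M(h^*)\le16TH+(1+2T)(4B)^{2/3}(3H)^{1/3}.$$
The claim follows because $T\ge1/16$ and $H\le14B$.

*Step 4: comparison.* Let $h^*$ be optimal and put $u=M(b)/H$. Then $T=O(u^2)$ and $B=O(uH)$. Also $M(h^*)\le H/\delta$, by (2).

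If $b^0=0$, then $B\le H$, so
$$M(h^*)/H=O\big(\min(u^2,1/\delta)\big)=O(u\,\delta^{-1/2}).$$
In general,
$$M(h^*)/H=O\big(\min(u^{8/3},1/\delta)\big)=O(u\,\delta^{-5/8}).$$
Since $M(b^0+h^*)\le M(b^0)+M(h^*)\le M(b)+M(h^*)$, both claims follow. $\square$

## The Discrete Setting

The proof above uses the fact that a continuous output can be adjusted by arbitrarily small amounts. GI must activate whole nodes, and the wires can then mislead it as badly as the row sums allow.

**Theorem 10.** In a $\delta$-network with $b^0\ge0$, every set of $H$ nodes has ratio at least $\delta/2$. Conversely, fix $\alpha\ge1$ and let $\delta$ be sufficiently small in terms of $\alpha$. For every integer $H\ge1$, there is a tame $\delta$-network with $b^0=0$ on which GI at order $\alpha$ has ratio $O_\alpha(\delta)$.

*Proof.* For any sets $V,V'$ of size $H$, Lemma 2 gives
$$\mathcal M(V')\le\frac1\delta\Big(H+\sum_i\tanh b_i^0\Big)\le\frac2\delta\,\mathcal M(V).$$

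For the converse, take $H$ copies of the hub network and $H$ isolated target cliques. Each target has $\lceil\delta^{-3}\rceil+1$ nodes and internal weight $1-2\delta$, so it is tame. By Lemma 5(b) and (4), the estimate on a component with bias $b$ differs from its MF value by at most $|b|_1/(99\delta)$. We show that while only hubs have been activated, an unused hub is the best next choice.

*An unused hub.* Activating it places total bias $1-\delta$ on its $W$ identical wires. By (4) and symmetry, the MF solution has $m_i\le1/(W\delta)\le\delta$. The remaining row sums are at least $1-\delta-1/W$. Summing the MF equations gives
$$1-\delta\le\sum_i\big(g(m_i)+m_i/W\big)\le(\delta+2\delta^2)\sum_im_i.$$
The estimated gain at order $\alpha$ therefore exceeds $0.9/\delta$.

*A node in a wire or sink.* That wire and its sink have at most $2S=O(\delta^{-31/30})$ nodes. After the activation, the affected component has total bias at most $2$, so (4) gives $\sum_im_i^3\le6$ under MF. By Hölder's inequality, the wire and its sink have MF activity $O(\delta^{-31/45})$.

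If their hub is active, no other node is affected. Otherwise, the rest of the copy is driven only by a field of at most $1/W$ on the hub, so it has MF activity at most $1/(W\delta)\le1$. In either case the estimated gain at order $\alpha$ is below $0.1/\delta$.

*A target node.* By (4), the estimated gain is at most $1+1/(2\delta)+1/(99\delta)<0.6/\delta$.

Thus GI activates the $H$ hubs, and by Lemma 6 the true activity is $O_\alpha(H)$.

On the other hand, let $\eta\le\delta^3$ be the pairwise interaction within a target. Activating one target node leaves a clique with uniform bias $\eta$ and internal weight $1-2\delta-\eta$. By Lemma 3(b), its activity is at least $(1-2\delta)/(4\delta+2\eta)\ge1/(5\delta)$. The optimum is therefore at least $H/(5\delta)$. $\square$

For $H=1$, the greedy algorithm with exact activities is optimal, so the loss in Theorem 10 is caused entirely by the expansion.

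## Conclusions

We have determined the worst-case ratios of MF and TAP on $\delta$-networks with non-negative biases, up to constants, for $\ell_1$ and discrete budgets. With an $\ell_1$ budget, TAP improves the exponent from $1$ to $1/2$ without an initial bias, and to $5/8$ with one. No fixed order has a better exponent. With a discrete budget, every fixed order has exponent $1$. These are asymptotic statements about specially built networks, and they are consistent with the good experimental performance reported by Lynn and Lee (2018).

**Future Work.** We have not proved a guarantee matching Theorem 8 for $p>1$. The TAP guarantee uses the bound $J_{ij}\le1/3$ in (5), and we do not know whether this bound can be removed. It would also be interesting to know whether a method that sums infinitely many terms, such as adaptive TAP (Opper and Winther 2001), achieves a constant ratio.

## Appendix A: Proof of Lemma 4

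Let $\mathbb E_m$ denote expectation under the product measure with mean $m$, and put $\xi=\sigma-m$. The distribution attaining $\Gamma(m)$ has density proportional to $e^{U+\lambda\cdot\xi}$ with respect to this measure, where $\lambda$ is chosen to make the mean equal to $m$. Hence
$$\Gamma(m)-\Gamma(m)|_{J=0}=-\ln\mathbb E_m\,e^{U+\lambda\cdot\xi}.\tag{9}$$

*The coefficients are polynomials.* Write $\Delta_if=(f|_{\sigma_i=1}-f|_{\sigma_i=-1})/2$. Since $\mathbb E_m[\xi_if]=(1-m_i^2)\,\mathbb E_m[\Delta_if]$, the conditions on $\lambda$ read
$$\mathbb E_m[\Delta_ie^{U+\lambda\cdot\xi}]=0.$$
The left side is a power series in $(\lambda,J)$ whose coefficients are polynomials in $m$. It has no constant term, and its linear part is $\lambda_i+(Jm)_i$. Solving degree by degree shows that the Taylor coefficients of $\lambda$ in $J$, and so those of (9), are polynomials in $m$.

We can thus write the Taylor series of (9) as $\sum_GJ^G\Phi_G(m)$. Here $G$ ranges over non-empty multigraphs without isolated nodes, and $J^G$ is the product of the interactions on the edges of $G$. The polynomial $\Phi_G$ involves only the nodes of $G$ and, up to relabeling, depends only on its shape. By spin-flip symmetry, $\Phi_G(-m)=\Phi_G(m)$, so $R(0)=0$.

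*Only irreducible graphs contribute.* Suppose that $J=J'+J''$, where the two parts are supported on sets sharing at most one node. Let $f'$ and $f''$ be their optimal densities. Each has conditional mean one given the shared spin, because the mean of a binary spin determines its law. So $f'f''$ is a density with mean $m$ and the required exponential form. It follows that (9) is additive in $J'$ and $J''$.

Consequently $\Phi_G=0$ unless $G$ is connected and has no cut node. If such a graph has at least two edges, deleting any one edge leaves it connected.

*The bound.* Let $K_{ij}$ be the sum of $J^G\max_{[-1,1]^n}|\partial_i\partial_j\Phi_G|$ over graphs with between $2$ and $\alpha$ edges. Then $K$ is symmetric and bounds $|\partial_jR_i|$.

To bound its $i$th row sum, fix one of the finitely many contributing shapes, with a root placed at $i$. Bound one edge at the root by $\epsilon_i$. In the remaining graph, keep a spanning tree and bound all other edges by $1$. The sum over placements of the tree is at most $1$, since the row sums of $J$ are. Summing over shapes gives $K\mathbf 1\le c_\alpha\epsilon$. $\square$

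## Appendix B: Proof of Theorem 8

Consider a clique of $N$ nodes with interactions $\beta/N$ and zero bias. Its covariance matrix has eigenvalue $\chi(\beta)=\langle(\sum_i\sigma_i)^2\rangle/N$ on $\mathbf 1$, and eigenvalue $1-(\chi-1)/(N-1)$ on the orthogonal complement. The Hessian of $\Gamma_\alpha$ at $m=0$ is the Taylor polynomial of degree $\alpha$ of the inverse of this matrix.

For a power series in $\beta$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients up to degree $\alpha$. This seminorm is submultiplicative, and it bounds the truncated series on $[0,1]$. We claim that if $N/\alpha^2$ exceeds a large absolute constant, then
$$\|1/\chi-(1-\beta)\|=O(\alpha/N),\qquad\|\chi\|=O(\alpha).\tag{10}$$

Let $Z(\beta)$ be the average of $\exp(\beta(\sum_i\sigma_i)^2/2N)$ over uniform spins, so that $\chi=2Z'/Z$. Write $(e^{-x^2/2}\cosh x)^N=\sum_kd_kx^{2k}$. For a standard Gaussian $\zeta$, we have the identity of formal power series
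$$Z=\mathbb E\cosh^N\!\big(\zeta\sqrt{\beta/N}\big)=(1-\beta)^{-1/2}F(t),\qquad t=\frac{\beta}{1-\beta},$$
where $F(t)=\sum_kf_kt^k$ and $f_k=(2k-1)!!\,d_kN^{-k}$. In particular $f_0=1$ and $f_1=0$.

For complex $|x|\le1$ we have $|\ln\cosh x-x^2/2|\le|x|^4/8$. Cauchy's estimate at radius $(k/N)^{1/4}$, together with $(2k-1)!!\le k^k$, gives $|f_k|\le(2\sqrt{k/N})^k$ for $1\le k\le N$. Moreover, $\|t^k\|=\binom\alpha k\le\alpha^k/k!$ and $k^{k/2}\le k!$. With $r=2\alpha/\sqrt N$, we obtain
$$\|F(t)-1\|\le\sum_{k\ge2}r^k\le\frac12,\qquad\|F'(t)\|\le\frac1\alpha\sum_{k\ge2}k^2r^k=O(\alpha/N).$$
Thus $E=2F'(t)/F(t)$ satisfies $\|E\|=O(\alpha/N)$ and $\|E/(1-\beta)\|\le1/2$. The claim (10) now follows from
$$\chi=\frac{1+E/(1-\beta)}{1-\beta},\qquad\frac1\chi=1-\beta-\frac{E}{1+E/(1-\beta)}.$$

To build the network, we may assume $\alpha\delta\le1/6$, since otherwise the theorem is trivial. Take $N=\lceil A\alpha/\delta\rceil\ge A\alpha^2$ for a large absolute constant $A$. Use decoy cliques of size $N$ with $\beta=1-\delta$, and one target clique with $\beta=1-2\delta$ and size $N'\ge\max(N,\delta N^{3/2},2/\delta^2)$. Choose the number of decoys so that their total number of nodes $n_1$ satisfies
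$$N'\le\delta\sqrt N\,n_1\le2N'.$$

By (10), the Hessian of $\Gamma_\alpha$ at zero has eigenvalues $1-\beta+O(\delta/A)$ and $1+O(\delta/A)$ on each clique. It is positive definite, so the branch through $m=0$ is well defined. For small $H$, the estimated gradient is positive, and it is larger at every decoy node than at every target node.

In any output, each target node therefore receives no more than each decoy node, and so receives at most $Hn_1^{-1/p}$. By Hölder's inequality, the decoys receive at most $Hn_1^{1-1/p}$ in total. By Lemma 3(a) and (2), the true activity is at most
$$Hn_1^{-1/p}\big(4\sqrt N\,n_1+N'/\delta\big)\le9Hn_1^{-1/p}N'/\delta.$$
The target has internal weight between $1-3\delta$ and $1-2\delta$. For small $H$, Lemma 3(b) shows that spreading the budget evenly over it yields at least $H(N')^{1-1/p}/(6\delta)$. The ratio is therefore at most
$$54\,(\delta\sqrt N)^{1/p}=O\big((\alpha\delta)^{1/(2p)}\big).\qquad\square$$
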